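# Unbiased Estimation of the Distribution of Frequentist Model Average Estimators

Claude

*Autonomous unpublished manuscript*

The mean squared error of a smoothly weighted model average estimator can be estimated without bias. This fact underlies the optimal (OPT) weight choice of Liang, Zou, Wan, and Zhang. We ask whether the same is true of the estimator's distribution function. We work in the normal linear model with unknown variance, and consider a scalar parameter whose least squares estimator is correlated with those of the auxiliary coefficients. For averages of the narrow and full models, with a nonconstant weight on the latter that is nondecreasing in a Wald-type statistic, the answer depends on the parity of the residual degrees of freedom $\nu$. If $\nu$ is even and the squared correlation is below an explicit threshold, we construct an unbiased estimator. If $\nu$ is odd, or the threshold is exceeded, the distribution function can be estimated without bias at no more than $\nu/2$ points. The threshold is positive for the two-model OPT, Mallows, and pretest estimators. For smoothed AIC and smoothed BIC weights over any number of models, under a nondegeneracy condition on the design, the negative conclusion holds for every $\nu$ and every nonzero correlation. For the $F$-pretest and two-model Mallows estimators, we also determine which moments can be estimated without bias.

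KEY WORDS: Entire function; Finite sample distribution; Pretest estimator; Smoothed AIC; Smoothed BIC; Unbiased estimation.

## 1. INTRODUCTION

An estimator that uses the data to choose or combine models is generally not normally distributed, and inference that ignores this can be badly wrong (Hjort and Claeskens 2003; Danilov and Magnus 2004). Exact distributions are available in a number of cases (Leeb and Pötscher 2003; Pötscher 2006). They depend on the coefficients that were in doubt to begin with, and so must themselves be estimated.

Work on this estimation problem has concentrated on consistency. Leeb and Pötscher (2006, 2008) showed that the distribution of a post-model-selection estimator cannot in general be estimated uniformly consistently, and Pötscher (2006) proved the same for a model average estimator. These results do not decide whether an unbiased estimator exists. Work on unbiasedness has concentrated on the second moment. Efron and Morris (1976) and Stein (1981) derived unbiased risk estimators for shrinkage rules, and Mikkelsen and Hansen (2018) extended Stein's identity to discontinuous rules. Tian (2020) and Oliveira, Lei, and Tibshirani (2021) obtained exact unbiasedness for versions of a procedure to which noise has been added. For distribution functions, the closest results we know are classical and concern normal distributions. Kolmogorov (1950) estimated a normal probability without bias, and O'Reilly (1975) found the regressor values at which the distribution of a future response can be so estimated.

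Liang et al. (2011) derived an exactly unbiased estimator of the mean squared error (MSE) of a frequentist model average (FMA) estimator whose weights depend on the estimated auxiliary coefficients and the estimated variance. Their OPT estimator minimizes an approximation to its trace over a three-parameter family of weights. The family contains the smoothed AIC (S-AIC) and smoothed BIC (S-BIC) weights of Buckland, Burnham, and Augustin (1997). They closed by observing that inference requires the whole distribution of the estimator.

This article asks whether the exact unbiasedness available for the MSE extends to the distribution function. To our knowledge, the question has not been considered for data-dependent weights. For monotone averages of the narrow and full models, we answer it at all but one value of the relevant correlation. Unless the weight is constant, three things are required:

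- The residual degrees of freedom must be even.
- The weight must be exactly constant when the evidence against the narrow model is weak.
- The correlation must not exceed a threshold determined by that flat part of the weight.

The two-model OPT and pretest weights have such a flat part. The S-AIC and S-BIC weights do not, and in nondegenerate designs we prove the negative result for them with any number of candidate models.

Section 2 sets out the model. Section 3 states the main results, and Section 4 applies them to familiar estimators. Section 5 treats higher moments, and Section 6 concludes. Proofs are in the Appendix.

## 2. MODEL SETUP AND ESTIMATORS

Following Liang et al. (2011), consider

$$y=X\beta+Z\gamma+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ contains $k\ge1$ focus regressors and $Z$ contains $m\ge1$ auxiliary regressors. The matrix $(X:Z)$ is nonrandom with full column rank, and $\nu=n-k-m\ge1$. Put

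$$M=I_n-X(X'X)^{-1}X',\qquad Q=(X'X)^{-1}X'Z(Z'MZ)^{-1/2},\qquad \theta=(Z'MZ)^{1/2}\gamma .$$

Let $\hat\beta_r$ and $\hat\beta_u$ be the least squares estimators of $\beta$ in the narrow model ($\gamma=0$) and the full model. Write $x$ for the least squares estimator of $\theta$ and $S=\nu\hat\sigma^2$ for the residual sum of squares, both in the full model. Then

$$\hat\beta_r\sim N\{\beta+Q\theta,\sigma^2(X'X)^{-1}\},\qquad x\sim N(\theta,\sigma^2I_m),\qquad S\sim\sigma^2\chi^2_\nu$$

are independent.

There are $N$ distinct candidate models. The $i$th contains $X$ and some columns of $Z$, and has $q_i$ regressors in all. Its estimator is $\hat\beta_i=\hat\beta_r-QW_ix$, where $W_i$ is the orthogonal projection onto the span of the corresponding columns of $(Z'MZ)^{1/2}$. Its residual sum of squares is $S+x'P_ix$, with $P_i=I_m-W_i$. Given nonnegative weights $\lambda_i(x,S)$ that sum to one, the FMA estimator is

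$$\hat\beta_f=\sum_{i=1}^N\lambda_i\hat\beta_i=\hat\beta_r-QWx,\qquad W=\sum_{i=1}^N\lambda_iW_i .$$

The weight family of Liang et al. (2011) is

$$\lambda_i\propto a^{q_i}(n-q_i)^b(S+x'P_ix)^c,\qquad a>0,\ b\ge0,\ c\le0.\tag{2}$$

Both S-AIC and S-BIC have $c=-n/2$.

The parameter of interest is $\omega'\beta$. We assume throughout that $Q'\omega\ne0$, since otherwise all models give the same estimate. Define

$$e=\frac{Q'\omega}{\|Q'\omega\|},\qquad h=\frac{\omega'(X'X)^{-1}\omega}{\|Q'\omega\|^2},\qquad \rho^2=\frac1{1+h}=1-\frac{\operatorname{var}(\omega'\hat\beta_r)}{\operatorname{var}(\omega'\hat\beta_u)} .$$

The number $\rho^2\in(0,1)$ is known from the design. It is the squared multiple correlation between $\omega'\hat\beta_u$ and the full-model estimator $\hat\gamma$. Write $x_1=e'x$, $\theta_1=e'\theta$, and $x=x_1e+x_\perp$. The scaled estimation error is

$$T=\frac{\omega'(\hat\beta_f-\beta)}{\|Q'\omega\|}=v-g(x,S),\qquad g=e'Wx,\tag{3}$$

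where $v\sim N(\theta_1,h\sigma^2)$ is independent of $(x,S)$.

Our target is $F(t)=\Pr(T\le t)$. We call a function of the parameters *estimable* if some integrable statistic has it as its expectation for every $(\beta,\gamma,\sigma^2)$. An estimator of $F(t)$ need not lie in $[0,1]$ or have any regularity in $t$.

## 3. UNBIASED ESTIMATION OF THE DISTRIBUTION FUNCTION

### 3.1 Deterministic Weights

When $W$ is nonrandom, $T$ is normal and the problem is essentially that of Kolmogorov (1950) and O'Reilly (1975). We record the answer for comparison. Put $w=e'We$. Then $F(t)$ is estimable for every $t$ if

$$2(1-w)\rho^2\le1,\tag{4}$$

and for no $t$ otherwise.

To see this, let $U_\nu$ be one coordinate of an independent uniform point on the unit sphere of $\mathbb R^\nu$, and let $H_\nu$ be its distribution function. Then $S^{1/2}U_\nu\sim N(0,\sigma^2)$. Under (4), the variable $e'(I_m-W)x+\{(h+2w-1)S\}^{1/2}U_\nu$ has the law of $T$, so its conditional distribution function given the data is unbiased. Conversely, take $\sigma=1$. An estimable function of $\theta$ extends to an entire function that is $O(e^{\|\theta\|^2/2})$ for imaginary $\theta$. If (4) fails, the normal distribution function $F(t)$ violates this bound in the direction $(I_m-W)e$.

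### 3.2 Averaging the Narrow and Full Models

Now consider

$$\hat\beta_f=(1-\lambda)\hat\beta_r+\lambda\hat\beta_u,\qquad \lambda=\lambda(S/x'Bx).\tag{5}$$

Here $B$ is a known positive semidefinite matrix with $e'Be=1$, and $\lambda:(0,\infty)\to[0,1]$ is nonincreasing and nonconstant. When $B=I_m$, this says that the weight on the full model is a nondecreasing function of the $F$ statistic for $\gamma=0$. Define

$$w=\lim_{\kappa\to\infty}\lambda(\kappa),\qquad \kappa_*=\sup\{\kappa:\lambda(\kappa)>w\},\qquad \rho_*^2=\frac1{2(1-w)+\kappa_*}.\tag{6}$$

Thus $\rho_*^2>0$ exactly when the weight is constant for all sufficiently small values of $x'Bx/\hat\sigma^2$.

For $w<u<1$, let $\kappa_u=\sup\{\kappa:\lambda(\kappa)\ge u\}$, with $\sup\emptyset=0$, and put

$$\epsilon_u=h+2u-1-\kappa_u,\qquad \Delta_u=t-(1-u)x_1-\kappa_ue'Bx .$$

If $\rho^2<\rho_*^2$, then $\epsilon_u\ge\rho^{-2}-\rho_*^{-2}>0$. In that case, and for even $\nu$, define

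$$R_u=S-\kappa_ux'Bx-\frac{\Delta_u^2}{\epsilon_u},\qquad \tilde x=x-\Big(\frac{\Delta_u}{\epsilon_u}+\frac{\mathrm i\xi}{\sqrt{\epsilon_u}}\Big)e,$$

$$J_u=\frac1{\pi\sqrt{\epsilon_u}}\int_{\xi^2<R_u}e'\tilde x\,\big(R_u-\xi^2+\kappa_u\tilde x'B\tilde x\big)^{\nu/2-1}\,d\xi .$$

Here $\mathrm i^2=-1$, and the prime does not conjugate. The integrand is a polynomial in $\xi$, and $J_u$ is real.

**Theorem 1.** *Consider the estimator (5) under model (1).*

*(i) If $\nu$ is even and $\rho^2<\rho_*^2$, then for every $t$ an unbiased estimator of $F(t)$ is*

$$\hat F(t)=H_\nu\Big(\frac t{\sqrt{(1+h)S}}\Big)-S^{1-\nu/2}\int_w^1\frac{\partial J_u}{\partial S}\,du.\tag{7}$$

*(ii) If $\nu$ is odd, or if $\rho^2>\rho_*^2$, then $F(t)$ is estimable for at most $\nu/2$ values of $t$.*

*Proof.* See the Appendix.

The only case left undecided is $\rho^2=\rho_*^2$ with $\nu$ even. By completeness, (7) is the only unbiased estimator that is a function of the sufficient statistic. Comparison of (6) with (4) shows that, for even $\nu$, letting the weight depend on the data costs the additional term $\kappa_*$.

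The role of parity can be explained as follows. Let $G$ be the $\chi^2_\nu$ distribution function. Given $x$, the probability that the weight is at least $u$ is $G(\kappa_ux'Bx/\sigma^2)$. This equals $(x'Bx)^{\nu/2}$ times an entire function of $x$, and so has a singularity when $\nu$ is odd. Unbiasedness forces a certain mixture of these probabilities to be entire, with restricted growth. Most of the proof consists in showing that mixing can neither cancel the singularities nor reduce the growth.

### 3.3 Smoothed Information Criteria With Any Number of Models

We return to $N$ candidate models. Put $w_i=e'W_ie\in[0,1]$, so that $\operatorname{var}(\omega'\hat\beta_i)$ is proportional to $h+w_i$. We assume that

$$w_1,\dots,w_N\text{ are not all equal, and }w_i<1\text{ unless model }i\text{ is the full model}.\tag{8}$$

For instance, (8) holds if $N\ge2$, the full model is a candidate, and $\omega'\hat\beta_u$ is correlated with every component of $\hat\gamma$.

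**Theorem 2.** *Under model (1) and condition (8), let the weights be given by (2), with nonrandom $(a,b,c)$ and $c<0$. Then $F(t)$ is estimable for at most $\nu/2$ values of $t$.*

*Proof.* See the Appendix.

The models need not be nested, and $\rho^2$ may be arbitrarily small. Together with Section 3.1, Theorem 2 classifies the whole family (2) under condition (8): the distribution function is estimable at every point if and only if $c=0$ and (4) holds.

## 4. EXAMPLES

**Example 1** (The OPT estimator). Let the candidates be the narrow and full models. Up to terms free of $(a,b,c)$ and a positive factor, the two criteria of Liang et al. (2011) are

$$(1-\lambda)^2x'Bx+2\hat\sigma^2\lambda\operatorname{tr}B-4c\hat\sigma^2\lambda(1-\lambda)\frac{x'Bx}{S+\|x\|^2}.$$

The criterion for estimating $\beta$ has $B=Q'Q/\|Qe\|^2$, and that for estimating the mean of $y$ has $B=I_m$. The last term, with its sign, is nonnegative. It vanishes at $c=0$, where varying $a$ already produces every $\lambda\in(0,1)$. Admitting $\lambda=0$ as the limit $a\downarrow0$, the OPT weight is therefore

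$$\lambda=\Big(1-\frac{\hat\sigma^2\operatorname{tr}B}{x'Bx}\Big)_+ .$$

This is the positive part of the James–Stein type weight that Liang et al. (2011) obtained for $c=0$. For $B=I_m$ it is also the Mallows weight of Hansen (2007), with the variance estimated from the full model. Here $w=0$ and $\kappa_*=\nu/\operatorname{tr}B$, so

$$\rho_*^2=\frac{\operatorname{tr}B}{\nu+2\operatorname{tr}B}.$$

For example, take $B=I_4$. With $\nu=10$, the distribution function of the OPT estimator is estimable if $\rho^2<2/9$, and not if $\rho^2>2/9$. With $\nu=9$ or $\nu=11$, it is not estimable for any $\rho^2>0$.

**Example 2** (Pretesting). Suppose that the full model is used when the $F$ statistic exceeds $F_0>0$, and the narrow model otherwise. This includes choosing between the two by AIC or BIC. Then $\kappa_*=\nu/(mF_0)$ and $\rho_*^2=mF_0/(\nu+2mF_0)$. For $\nu=2$ and $\rho^2<\rho_*^2$, put $S_*=S-\kappa_*\|x\|^2$. Formula (7) becomes

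$$\hat F(t)=H_2\Big(\frac t{\sqrt{(1+h)S}}\Big)+1(S_*>0)\Big\{H_2\Big(\frac{t-(1+\kappa_*)x_1}{\sqrt{(h-1-\kappa_*)S_*}}\Big)-H_2\Big(\frac{t-\kappa_*x_1}{\sqrt{(h+1-\kappa_*)S_*}}\Big)\Big\},$$

where $H_2(s)=1/2+\pi^{-1}\arcsin s$ on $[-1,1]$. The estimator for the full model is corrected only when the test accepts. As this formula shows, $\hat F$ need not be monotone in $t$.

**Example 3** (S-AIC and S-BIC). With the narrow and full models, (2) makes $\lambda/(1-\lambda)$ proportional to $(1+\|x\|^2/S)^{-c}$. For $c<0$ this gives $\kappa_*=\infty$ and $\rho_*^2=0$. Hence, for even $\nu$ and small $\rho^2$, the distribution function is estimable after selection by AIC but not after the smoothing of that selection.

## 5. EXTENSION TO HIGHER MOMENTS

The higher moments of $T$ lie between the MSE and the distribution function. For them the threshold disappears, but parity still matters.

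**Theorem 3.** *Consider the estimator (5) under model (1), with $B=I_m$ and $\kappa_*<\infty$. For a positive integer $l$, the moment $ET^l$ is estimable if and only if $\nu$ is even or $l\le n-k+1$.*

*Proof.* See the Appendix.

Theorem 3 covers Example 2, and Example 1 with $B=I_m$. When $\nu$ is even and $\rho^2>\rho_*^2$, every moment of these estimators is estimable although their distribution functions are not.

## 6. CONCLUDING REMARKS

For the estimators studied here, the distribution function can be estimated without bias only under restrictive conditions, all of which can be checked before the response is observed. Smoothness of the weights, which is what Stein's lemma asks for, does not help. The two-model OPT estimator can meet the conditions because its weight is truncated at zero.

Our results concern existence. We make no claim that (7) is precise, and it does not escape the lower bounds of Leeb and Pötscher (2008) where those apply. Two cases remain open. One is the boundary $\rho^2=\rho_*^2$ with $\nu$ even. The other is the OPT estimator with more than two models, which Theorem 2 does not cover because its parameters $(a,b,c)$ are random.

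## APPENDIX: PROOFS OF THEOREMS

Throughout, $\phi_s$ is the $N(0,s)$ density, and $C$ denotes positive constants that may change from line to line.

### Proof of Theorem 1(i)

Up to a null set, $\lambda<u$ is the event $S>\kappa_ux'Bx$. By (3), $F(t)=E\,\Phi\{(t+\lambda x_1-\theta_1)/(\sigma\sqrt h)\}$. Integrating the derivative with respect to the weight from $\lambda$ to 1 gives

$$F(t)=\Phi\Big(\frac t{\sigma\sqrt{1+h}}\Big)-\int_w^1E\big\{1(S>\kappa_ux'Bx)\,x_1\,\phi_{h\sigma^2}(t+ux_1-\theta_1)\big\}\,du.\tag{A.1}$$

The first term of (7) is unbiased for the first term of (A.1).

Odd powers of $\xi$ integrate to zero, so $J_u$ is $(R_u)_+^{1/2}$ times a real polynomial in $(R_u,x)$. Its coefficients are bounded in $u$, since $\kappa_u$ and $1/\epsilon_u$ are bounded. Thus $J_u$ is locally absolutely continuous in $S$ and vanishes at $S=0$. The factor $S^{1-\nu/2}$ cancels the power of $S$ in the density of $S$, so $E|S^{1-\nu/2}\partial J_u/\partial S|$ is bounded in $u$. By Fubini's theorem, it suffices to match the integrands of (7) and (A.1) in expectation.

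Fix $u$, drop it as a subscript, and condition on $x_\perp$. Because $\nu$ is even,

$$p(z)=z\int_0^\infty\frac{\{s+\kappa(ze+x_\perp)'B(ze+x_\perp)\}^{\nu/2-1}\,e^{-s/(2\sigma^2)}}{\Gamma(\nu/2)(2\sigma^2)^{\nu/2}}\,ds$$

is a polynomial. Moreover,

$$x_1\Pr(S>\kappa x'Bx\mid x)=e^{-\kappa x'Bx/(2\sigma^2)}p(x_1).$$

Let $\xi_1,\xi_2$ be independent $N(0,\sigma^2)$ variables, independent of everything else. Integration by parts in $S$, followed by the substitution $s=R-\xi^2$, gives

$$E\Big(S^{1-\nu/2}\frac{\partial J}{\partial S}\,\Big|\,x\Big)=e^{-\kappa x'Bx/(2\sigma^2)}\,\phi_{\epsilon\sigma^2}(\Delta)\,E_{\xi_2}\,p\Big(x_1-\frac\Delta\epsilon-\frac{\mathrm i\xi_2}{\sqrt\epsilon}\Big).$$

Absorb the common exponential factor into the law of $x_1$. With $\delta=e'Bx_\perp$, that law becomes $N\{(\theta_1-\kappa\delta)/(1+\kappa),\ \sigma^2/(1+\kappa)\}$. Under this law we must show that

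$$E\Big\{\phi_{\epsilon\sigma^2}(\Delta)\,p\Big(x_1-\frac\Delta\epsilon-\frac{\mathrm i\xi_2}{\sqrt\epsilon}\Big)\Big\}=E\{\phi_{h\sigma^2}(t+ux_1-\theta_1)\,p(x_1)\}.\tag{A.2}$$

We use imaginary noise to cancel a variance, as in Stefanski (1989). Put

$$x^*=x_1-\frac{\xi_1+\mathrm i\xi_2}{\sqrt\epsilon},\qquad T^*=(1+\kappa-u)x_1+\kappa\delta+\sqrt\epsilon\,\xi_1 .$$

The two sides of (A.2) are continuous integrable functions of $t$. Their Fourier transforms are $E\{p(x^*)e^{\mathrm i\eta T^*}\}$ and $E\{p(x_1)e^{\mathrm i\eta(v-ux_1)}\}$. The Gaussian pairs $(x^*,T^*)$ and $(x_1,v-ux_1)$ have the same means. Since $\epsilon=h+2u-1-\kappa$, they also have the same covariance matrix, computed without conjugation:

$$\frac{\sigma^2}{1+\kappa}\begin{pmatrix}1&-u\\-u&u^2+h(1+\kappa)\end{pmatrix}.$$

Their joint moment generating functions therefore coincide on $\mathbb C^2$. Differentiating in the first argument shows that the two Fourier transforms agree, which proves (A.2). ∎

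### Three Lemmas

For the negative results we fix $\sigma=1$ and $\beta=-Q\theta$. The laws of $\hat\beta_r$ and of the full-model residuals are then free of $\theta$. If $U$ is an unbiased estimator, then $U_0(x)=E(U\mid x)$ does not involve $\theta$ and is unbiased in this submodel.

Identify $x_\perp$ with a point of $\mathbb R^{m-1}$. With $g$ as in (3), define

$$K_t(x_1,z)=\exp\{tx_1-x_1^2/2-h(z-x_1)^2/2\},$$

$$L(z,t;x_\perp)=E_S\int 1\{x_1+g(x,S)/h\ge z\}\,K_t(x_1,z)\,dx_1 .$$

**Lemma A.1.** *If $F(t)$ is estimable, then for almost every $x_\perp$ the function $L(\cdot,t;x_\perp)$ agrees almost everywhere on $\mathbb R$ with an entire function bounded by $C(x_\perp)e^{h|z|^2/2}$, where $C(\cdot)$ is locally integrable.*

*Proof.* Apply completeness of the normal family for $x_\perp$ at each rational $\theta_1$, and then use continuity in $\theta_1$. For almost every $x_\perp$ and every $\theta_1$, this gives

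$$\iint\{U_0(x)-\Pr(g\ge v-t\mid x)\}\,\phi_1(x_1-\theta_1)\,\phi_h(v-\theta_1)\,dx_1\,dv=0.$$

The substitution $v=t+h(z-x_1)$ turns this into

$$\int e^{(\theta_1-t)z}\Big\{\int U_0(x)K_t(x_1,z)\,dx_1-L(z,t;x_\perp)\Big\}\,dz=0 .$$

By uniqueness of the Laplace transform, the expression in braces vanishes almost everywhere. Its first term is entire in $z$. It satisfies the stated bound with $C(x_\perp)=\int|U_0(x)|e^{tx_1-x_1^2/2}dx_1$, which is locally integrable because $E_\theta|U_0|<\infty$ for all $\theta$. ∎

The next lemma carries this conclusion to the single point $x_\perp=0$. It is a quantitative variant of the classical theorems on separate analyticity (Siciak 1969). Let $\mathcal I=\{z\in\mathbb R:1\le|z|\le2\}$.

**Lemma A.2.** *Suppose that $F(t)$ is estimable. Suppose also that $L(z,t;x_\perp)$ extends to a bounded continuous function on $\mathcal I\times\mathcal D$ that is holomorphic in $x_\perp$, where $\mathcal D$ is a polydisc about $0$ in $\mathbb C^{m-1}$. Then $L(\cdot,t;0)$ agrees on $\mathcal I$ with an entire function bounded by $C(1+|z|)^{6m}e^{h|z|^2/2}$.*

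*Proof.* For $m=1$ this is Lemma A.1. Otherwise, let $\mathcal D$ have radius $2\delta$. On the cube $[-\delta,\delta]^{m-1}$, let $\mathcal K_p$ be the kernel that reproduces the value at $0$ of every polynomial of degree at most $p$ in each variable. Its expansion in Legendre polynomials gives $|\mathcal K_p|\le Cp^{2m}$.

Let $f_p(z)$ be the integral over the cube of $\mathcal K_p$ times the entire function of Lemma A.1. Then $f_p$ is entire, and

$$|f_p(z)|\le Cp^{2m}e^{h|z|^2/2}\ \text{ on }\mathbb C,\qquad |f_p(z)-L(z,t;0)|\le Cp^{2m}2^{-p}\ \text{ on }\mathcal I .$$

The second bound holds because truncating the Taylor series of $L$ in $x_\perp$ at degree $p$ in each variable causes an error $O(2^{-p})$ on the cube.

The map $z=3/2+(\zeta+\zeta^{-1})/4$ takes the unit circle onto $[1,2]$, and takes $\{|\zeta|\ge1\}$ onto $\mathbb C$. Apply Hadamard's three-circle theorem with radii $1$ and $2R$. For $1\le|\zeta|\le R$, it gives

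$$|f_{p+1}(z)-f_p(z)|\le Cp^{2m}\exp\{CR^2-p(\log2)^2/\log(2R)\}.$$

Hence $f_p$ converges locally uniformly to an entire function, which equals $L(\cdot,t;0)$ on $\mathcal I$. The sum of the last bound over $p\ge R^3$ is bounded uniformly in $R\ge1$. Take $R=|\zeta|\le C(1+|z|)$ and compare the limit with $f_p$ for $p=\lceil R^3\rceil$. This gives the asserted growth. ∎

We now compute $L$ for the estimator (5), where $g=\lambda x_1$. Put

$$s_0=\frac h{h+w},\qquad s_1=\frac h{h+1},\qquad \varphi(s)=s^2+h(1-s)^2,$$

and, for $s_1<s<s_0$, let $\bar\kappa(s)$ be $\kappa_u$ at $u=h/s-h$. The function $\bar\kappa$ is finite and nondecreasing, and tends to $\kappa_*$ as $s\uparrow s_0$. Let $L_0$ denote $L$ for the constant weight $w$. Substituting $x_1=zs$ gives, for real $z\ne0$ of either sign,

$$L=L_0+z\Lambda,\qquad L_0=\int_0^\infty K_t(x_1,z)\,dx_1-z\int_0^{s_0}e^{tzs-\varphi(s)z^2/2}\,ds,\tag{A.3}$$

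where

$$\Lambda(z,t;x_\perp)=\int_{s_1}^{s_0}e^{tzs-\varphi(s)z^2/2}\,G\{\bar\kappa(s)(zse+x_\perp)'B(zse+x_\perp)\}\,ds.\tag{A.4}$$

The function $G$ is bounded and holomorphic on the sector $|\arg\zeta|<\pi/4$. At $x_\perp=0$, the matrix $B$ drops out of (A.4).

**Lemma A.3.** *Let $L$ be given by (A.3) and (A.4). Suppose that $L(\cdot,t;0)$ satisfies the conclusion of Lemma A.2 for more than $\nu/2$ values of $t$. Then $\nu$ is even and $\rho^2\le\rho_*^2$.*

*Proof.* Let $l=\lfloor\nu/2\rfloor$, and choose such values $t_0<\dots<t_l$. Put $\bar h=\max\{h,\varphi(s_0)\}$. Let $\mathcal E$ be the class of entire functions bounded by $C\exp(\bar h|z|^2/2+C|z|)$ for some $C$.

*Step 1: a bound on $\bar\kappa$.* Since $\varphi$ is nonnegative and convex with $\varphi(0)=h$, we have $L_0\in\mathcal E$. The function $\Lambda(z,t)=\Lambda(z,t;0)$ is real analytic for $z\ne0$, and it tends to $0$ as $z\to0$ by dominated convergence. The hypothesis therefore implies that each $\Lambda(\cdot,t_j)$ agrees on $\mathbb R\setminus\{0\}$ with a member of $\mathcal E$.

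Being nonnegative on $\mathbb R$ and zero at the origin, $\Lambda(z,t_0)$ is $O(z^2)$. If $\bar\kappa(s)\ge1$, take $z=\bar\kappa(s)^{-1/2}$. The integrand of (A.4) is then bounded below on $(s,s_0)$ by a positive constant independent of $s$. It follows that

$$\bar\kappa(s)\le C/(s_0-s),\qquad s_1<s<s_0.\tag{A.5}$$

*Step 2: parity.* Write $r=s_0-s$. By the Hermite–Genocchi formula, the divided difference of $t\mapsto e^{-tzr}$ at $t_0,\dots,t_l$ is $(-zr)^l\psi(zr)/l!$, where $\psi$ is the Laplace transform of a probability measure on $[t_0,t_l]$. Thus $\psi(\zeta)=\sum_j\psi_j\zeta^j$, with $\psi_0=1$ and $|\psi_j|\le C^j/j!$. Also,

$$G\{\bar\kappa(s)s^2z^2\}=C|z|^\nu s^\nu\int_0^{\bar\kappa(s)}\kappa^{\nu/2-1}e^{-\kappa s^2z^2/2}\,d\kappa .$$

Hence the divided difference of $e^{-tzs_0}\Lambda(z,t)$ is a nonzero constant times $z^l|z|^\nu\Omega(z)$, where

$$\Omega(z)=\int\psi(zr)\,e^{-Az^2/2}\,d\Pi,\qquad A=A(s,\kappa)=\varphi(s)+\kappa s^2,$$

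and

$$d\Pi=r^ls^\nu\kappa^{\nu/2-1}\,d\kappa\,ds\quad\text{on }\{s_1<s<s_0,\ 0<\kappa<\bar\kappa(s)\}.$$

By (A.5), the mass of $\Pi$ is at most $C\int_0^1r^{l-\nu/2}dr<\infty$. The mass is positive because $\lambda$ is not constant. So $\Omega$ is continuous on $\mathbb R$, with $\Omega(0)>0$.

By Step 1, $z^l|z|^\nu\Omega(z)$ extends to a member of $\mathcal E$. Its quotient by $z^{l+\nu}$ is bounded near $0$ on the real axis, so the singularity there is removable. The one-sided limits of the quotient are $\Omega(0)$ and $(-1)^\nu\Omega(0)$. Therefore $\nu$ is even, and $\Omega\in\mathcal E$.

*Step 3: all moments $\alpha_p=\int A^p\,d\Pi$ are finite.* Suppose that $\alpha_0,\dots,\alpha_{p-1}$ are finite. The even part of $\Omega$ is

$$\sum_{j\ge0}\psi_{2j}z^{2j}\int r^{2j}e^{-Az^2/2}\,d\Pi .$$

By Taylor's theorem, the terms with $j\ge1$ sum to a polynomial plus $O(z^{2p})$ as $z\to0$ through real values. Since $\Omega$ is entire, the same is true of the term with $j=0$. Hence

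$$\int\Big\{e^{-Az^2/2}-\sum_{j<p}\frac{(-Az^2/2)^j}{j!}\Big\}\,d\Pi$$

is a polynomial plus $O(z^{2p})$. It is also even, and it is $o(z^{2p-2})$ by dominated convergence, so it is $O(z^{2p})$. The integrand has constant sign, and Fatou's lemma gives $\alpha_p<\infty$.

*Step 4: the threshold.* By Step 3, we may differentiate $\Omega$ under the integral sign. Its coefficient of $z^{2p}$ is

$$\sum_{j=0}^p\psi_{2j}\frac{(-1/2)^{p-j}}{(p-j)!}\int r^{2j}A^{p-j}\,d\Pi.\tag{A.6}$$

We show that the term with $j=0$ dominates. Since $\varphi'(s)=2(1+h)(s-s_1)$,

$$\frac{\partial\log A}{\partial s}\ge\min\Big\{\frac{\varphi'(s)}{\varphi(s)},\frac2s\Big\}\ge0\quad\text{on }(s_1,s_0).$$

The minimum is bounded away from zero on $[s_0-3r/4,\ s_0-r/2]$, uniformly in $0<r<s_0-s_1$. So, for some $\eta>0$ and all $r$ and $\kappa$,

$$A(s_0-r,\kappa)\le e^{-\eta r}A(s_0-r/2,\kappa).$$

The map $r\mapsto r/2$ takes the domain of $\Pi$ into itself, and the density of $\Pi$ at $r$ is at most $2^l$ times its density at $r/2$. Using $r^je^{-\eta pr}\le j!/(\eta p)^j$ and changing variables, we obtain

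$$\int r^jA^p\,d\Pi\le2^{l+1}j!\,(\eta p)^{-j}\alpha_p .$$

Moreover, $A\ge\varphi(s_1)>0$. For $j\ge1$, the $j$th term of (A.6) is therefore at most $(C/p)^j$ times the term with $j=0$ in absolute value. Thus (A.6) equals $\{1+O(1/p)\}(-1/2)^p\alpha_p/p!$.

Cauchy's estimate for $\Omega\in\mathcal E$ on the circle $|z|^2=2p/\bar h$ now gives $\limsup_p\alpha_p^{1/p}\le\bar h$. The left side is the essential supremum of $A$ under $\Pi$, which is $\varphi(s_0)+\kappa_*s_0^2$. Because $\kappa_*>0$, this forces $\bar h=h$ and

$$\varphi(s_0)+\kappa_*s_0^2\le h.$$

Substituting $s_0=h/(h+w)$ gives $1+\kappa_*-2w\le h$, which is $\rho^2\le\rho_*^2$. ∎

### Proof of Theorem 1(ii)

For $z\in\mathcal I$, $s\in(s_1,s_0)$, and all sufficiently small complex $x_\perp$, the quadratic form in (A.4) lies in the sector $|\arg\zeta|<\pi/4$. So $L$ has the extension required in Lemma A.2. If $F(t)$ is estimable for more than $\nu/2$ values of $t$, Lemmas A.2 and A.3 show that $\nu$ is even and $\rho^2\le\rho_*^2$. ∎

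### Proof of Theorem 2

Put $\pi_i=a^{q_i}(n-q_i)^b$. At $x_\perp=0$ we have $g=x_1\lambda(S/x_1^2)$, where

$$\lambda(\kappa)=\frac{\sum_i\pi_i(\kappa+1-w_i)^c\,w_i}{\sum_i\pi_i(\kappa+1-w_i)^c}.$$

The derivative $\lambda'(\kappa)$ is $c$ times the covariance of $w_i$ and $(\kappa+1-w_i)^{-1}$ under the model weights. By (8), this covariance is positive. Thus $L(z,t;0)$ is given by (A.3) and (A.4) for a strictly decreasing $\lambda$, for which $\kappa_*=\infty$ and $\rho_*^2=0$. Since $\rho^2>0$, the theorem follows from Lemmas A.2 and A.3 once we verify the extension required in Lemma A.2.

Let $\mathcal X=\{x_1e:s_1/2\le|x_1|\le3\}$. For each model other than the full one, (8) shows that the real part of $x'P_ix$ is positive and bounded away from zero on a complex neighborhood of $\mathcal X$. On that neighborhood, the unnormalized weight

$$\pi_i\{(S+x'P_ix)/(S+1)\}^c$$

is holomorphic in $x$ and jointly continuous for $S\in[0,\infty]$. It is positive on $\mathcal X$. If the full model is a candidate, multiply all the unnormalized weights by $\{S/(S+1)\}^{-c}$, which makes that of the full model a positive constant. In either case their sum is continuous and positive on the compact set $\mathcal X\times[0,\infty]$. Hence $g$ is holomorphic on a fixed complex neighborhood of $\mathcal X$, and jointly continuous there for $S\in[0,\infty]$.

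Now consider the equation $x_1+g(x,S)/h=z$ for $z\in\mathcal I$. For real $x$, we have $|g-(e'We)x_1|\le\|x_\perp\|$ and $0\le e'We\le1$. For small real $x_\perp$, every solution therefore has the sign of $z$ and satisfies $s_1/2<|x_1|<3$. On this range, the derivative of the left side in $x_1$ is at least 1 when $x_\perp=0$. It is thus at least $1/2$ for small $x_\perp$, uniformly in $S$. So there is a unique solution $\chi(z,S,x_\perp)$, and

$$L(z,t;x_\perp)=E_S\int_{\chi(z,S,x_\perp)}^\infty K_t(x_1,z)\,dx_1 .$$

By the holomorphic implicit function theorem and the compactness of $\mathcal I\times[0,\infty]$, the solution $\chi$ extends to a bounded continuous function that is holomorphic in $x_\perp$ on a polydisc independent of $(z,S)$. The inner integral is an entire function of its lower limit, so $L$ has the required extension. ∎

### Proof of Theorem 3

Expand $T^l=\{(v-wx_1)-(\lambda-w)x_1\}^l$ and integrate out $v$. Express the resulting powers of $x_1-\theta_1$ in Hermite polynomials. This shows that $ET^l$ is a linear combination, with known coefficients, of terms

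$$\sigma^{2d}\,E\big[\partial_1^{\,i}\{x_1^{p}f_j(x)\}\big],\qquad f_j(x)=E\{(\lambda-w)^j\mid x\},\tag{A.7}$$

with $i\le d$, $i\le l-j$, and $p\ge j$. Here $\partial_1=\partial/\partial x_1$ is a distributional derivative, and the outer expectation means pairing with the density of $x$. Among the terms with $j\ge1$, the smallest value of $p-i$ is $2-l$. It is attained only by the term with $j=p=1$ and $i=l-1$, whose coefficient is $(-1)^l\,l$.

For $j\ge1$, monotonicity of $\lambda$ gives

$$f_j(x)=\int G(\kappa\|x\|^2/\sigma^2)\,d\Pi_j(\kappa),$$

where $\Pi_j$ is a known, finite, nonzero positive measure on $(0,\kappa_*]$.

*Sufficiency.* The terms with $j=0$ or $d=0$ are plainly estimable. For the others, let $I_d$ be the distribution function of the Beta$(\nu/2,d)$ law. The product of independent $\chi^2_{\nu+2d}$ and Beta$(\nu/2,d)$ variables is $\chi^2_\nu$, so

$$\sigma^{2d}G(s/\sigma^2)=E\{S^dI_d(s/S)\}\big/E\{(\chi^2_\nu)^d\}.$$

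This is an iterate of the variance identity used by Efron and Morris (1976) and Liang et al. (2011). It therefore suffices to show that

$$S^d\,\partial_1^{\,i}\{x_1^pI_d(\kappa\|x\|^2/S)\}\tag{A.8}$$

is a function whose absolute expectation is bounded for $0<\kappa\le\kappa_*$. Its integral with respect to $\Pi_j$ is then a known multiple of an unbiased estimator of (A.7).

On $[0,1]$, $I_d(\zeta)$ is $\zeta^{\nu/2}$ times a polynomial. It equals 1 for $\zeta\ge1$ and has $d-1$ continuous derivatives at $\zeta=1$. Since $i\le d$, differentiation creates no singular part on the sphere $\kappa\|x\|^2=S$. Outside that sphere, (A.8) is a polynomial. Inside it there are two cases.

- If $\nu$ is even, $I_d(\kappa\|x\|^2/S)$ is a polynomial in $x$, and its derivatives of order $i'\le d$ are bounded by $C(\kappa_*/S)^{i'/2}$. This gives the required bound.
- If $\nu$ is odd and $l\le n-k+1=\nu+m+1$, then $p+\nu-i>-m$. The pointwise derivative in (A.8) is bounded by $CS^{d-\nu/2}\|x\|^{p+\nu-i}$, which has finite expectation because $d\ge1$. No singular part arises at the origin, since cutting out a ball of radius $\delta$ produces boundary terms of order $\delta^{m+p+\nu-i}\to0$.

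*Necessity.* Let $\nu$ be odd and $l\ge\nu+m+2$, and suppose that $ET^l$ is estimable. Take $\sigma=1$ and define $U_0$ as before. Let $V$ be the tempered distribution formed by the linear combination of the $\partial_1^{\,i}(x_1^pf_j)$ in (A.7). The Laplace transforms of $Ve^{-\|x\|^2/2}$ and $U_0e^{-\|x\|^2/2}$ agree, so $V=U_0$ is locally integrable. Hence $\langle V,\tau(\cdot/\delta)\rangle\to0$ as $\delta\downarrow0$, for every smooth compactly supported $\tau$.

On the other hand, for $j\ge1$ we have $f_j(x)=C_j\|x\|^\nu\{1+O(\|x\|^2)\}$ near zero, with $C_j>0$. Scaling therefore gives

$$\langle V,\tau(\cdot/\delta)\rangle=\delta^{m+\nu+2-l}\big\{(-1)^l\,l\,C_1\,\langle\partial_1^{\,l-1}(x_1\|x\|^\nu),\tau\rangle+o(1)\big\}.$$

Since $\nu$ is odd, $x_1\|x\|^\nu$ is not a polynomial in $x_1$, so the pairing on the right is nonzero for some $\tau$. The exponent of $\delta$ is nonpositive, which is a contradiction. ∎
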